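\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Mass allocation and sharp energy bounds for linear Stieltjes systems
with the minimal number of atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

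\begin{abstract}
A controllable single-input pair \((A,b)\) of dimension \(n\) can be steered with
a Stieltjes derivator consisting of \(n\) atoms, and not with fewer. We determine
the least worst-case energy obtainable by dividing a total mass \(M\) among these
\(n\) atoms. When \(M/n\le 1/(2\norm A)\), an explicit formula gives it up to
absolute constants, independent of the pair and of the dimension. The lower
bound holds for all allocations, and a recursive construction attains it. For
the rest-to-rest transfer of a chain of \(n\) integrators, with any \(M\), the
optimum has order \((n/(M\log2))^{2n-1}\). This is exponentially smaller than the
energy needed in continuous time. When \(M\norm A=o(n)\), nearly optimal masses
have a universal limiting distribution, half of which sits at its largest
value. The constant \(1/\log2\) also governs multi-input pairs with the minimal
number of atoms as \(M\to0\). For the integrator chain, arbitrary derivators can
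lower this constant, but not below \(1\).
\end{abstract}

\section{Introduction}

In a Stieltjes control system \(\bx'_g=A\bx+Bu\), time is measured by the
Lebesgue--Stieltjes measure \(\mu_g\) of a nondecreasing left-continuous function
\(g\), the derivator. At an atom of mass \(\delta\) the state jumps by
\(\delta(A\bx+Bu)\), at a cost \(\delta\norm u^2\). The masses therefore act on
both the dynamics and the energy.

\citet[Theorem~5.14]{F} proved that a controllable pair remains controllable
under a purely atomic derivator exactly when the number of atoms is at least the
controllability index. At that minimal number, the worst-case energy diverges if
one mass vanishes and the others have positive limits, and it is bounded on
compact sets of positive masses \citep[Theorem~5.19 and Corollary~5.20]{F}. These
statements come from continuity and compactness and give no rates. The optimal
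allocation of a prescribed total mass is left there as an open direction.

We ask how coercive the Gramian can be made with the minimal number of atoms and
a given total mass, and which masses achieve this.

\subsection{Main results and relation to earlier work}

Our first result answers this question for one input, up to absolute constants.
Let \((A,b)\) be controllable in dimension \(n\), and let \(\cE(M)\) be the infimum
of the worst-case energy \(\norm{W^{-1}}\) over derivators consisting of \(n\)
atoms of total mass \(M\). Suppose that \(M\norm A\le n/2\), and define
\(a\in(0,1/\norm A)\) by
\[
 M\log2=\int_0^a\tr(I+xA)^{-1}\,dx .
\]
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
 \cE(M)\asymp\frac{\det(I+aA)^2}{\sigma^2a^{2n-1}},\qquad
 \sigma=\dist\bigl(A^{n-1}b,\operatorname{span}\{b,\dots,A^{n-2}b\}\bigr).
\end{equation}
Throughout, \(\asymp\) means that the ratio lies between two positive absolute
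constants, and logarithms are natural. The total mass may grow linearly with
\(n\), and \(A\) need not be normal or stable. The estimate extends to
\(a\norm A<1/2\), with an upper constant depending on \(a\norm A\), and the
number \(1/2\) cannot be increased.

Our second result describes the good allocations. If \(M\norm A=o(n)\), all
allocations within a factor \(e^{o(n)}\) of the optimum have the same limiting
distribution after rescaling (Theorem~\ref{thm:shape}). In the limit, half of the
masses equal \((2\log2)M/n\) and the other half are smaller.

Our third result compares different derivators. For a chain of \(n\) integrators,
the rest-to-rest energy is \((cn/M)^{2n-1}e^{o(n)}\), where
\[
\begin{array}{ll}
 c=2&\text{for \(n\) equal atoms},\\
 c=4/e=1.4715\ldots&\text{for continuous time},\\
 c=1/\log2=1.4426\ldots&\text{for \(n\) optimal atoms}.
\end{array}
\]
The first two values are classical. The third shows that \(n\) well-chosen atoms
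outperform a continuum of control instants by an exponential factor. The same
constant appears for every controllable multi-input pair in the limit
\(M\to0\), with the controllability index in place of \(n\)
(Theorem~\ref{thm:multi}). For the chain with unrestricted derivators we prove
only that the corresponding lower limit lies in \([1,e/2]\)
(Proposition~\ref{prop:all}).

Section~\ref{sec:prelim} reduces the problem to polynomials, and
Section~\ref{sec:related} discusses neighbouring problems.
Section~\ref{sec:newton} proves the estimates for Newton expansions on which
everything rests. Section~\ref{sec:opt} constructs the masses and proves the
results above.

\section{Preliminaries}\label{sec:prelim}

Consider \(\bx'_g=A\bx+Bu\) on \([t_0,t_1]\), with \(\bx(t_0)=0\) and a real
constant controllable pair \((A,B)\) of dimension \(n\). The energy of a control is
\(\int_{[t_0,t_1)}\norm u^2d\mu_g\). Norms are Euclidean or induced. Let \(\cK_r\)
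be the span of the columns of \(B,\dots,A^{r-1}B\), with \(\cK_0=\{0\}\). The
controllability index \(\nu\) is the least \(r\) with \(\cK_r=\R^n\).

Suppose that \(\mu_g\) consists of \(\nu\) atoms. We number their masses
\(h=(h_1,\dots,h_\nu)\in(0,\infty)^\nu\) \emph{backwards in time}, so that \(h_1\)
belongs to the last atom. Put \(|h|=\sum_jh_j\) and
\(\varphi_j(z)=\prod_{i<j}(1+h_iz)\). Iteration of the jump law gives the terminal
state and the Gramian:
\begin{equation}\label{eq:W}
 \bx(t_1)=\sum_jh_j\varphi_j(A)Bu_j,\qquad
 W(h)=\sum_jh_j\varphi_j(A)BB^\top\varphi_j(A)^\top .
\end{equation}
The matrix \(W(h)\) is positive definite, and the least energy needed to reach
\(d\) is \(d^\top W(h)^{-1}d\) \citep[Section~5.4]{F}. We study
\[
 \cE(M):=\inf_{|h|=M}\norm{W(h)^{-1}} .
\]
Except in Section~\ref{sec:multi}, there is a single input \(B=b\), so \(\nu=n\).

\subsection{Polynomial formulation}

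A real polynomial \(f\) of degree less than \(n\) has a unique expansion
\(f=\sum_jh_ju_j\varphi_j\), because \(\deg\varphi_j=j-1\). Define
\(E_h(f):=\sum_jh_ju_j^2\). The map \(f\mapsto f(A)b\) is a bijection onto
\(\R^n\), so
\begin{equation}\label{eq:energy}
 d^\top W(h)^{-1}d=E_h(f)\qquad\text{if }d=f(A)b .
\end{equation}
For the reversed polynomial \(f^\sharp(w):=(-w)^{n-1}f(-1/w)\), the expansion reads
\begin{equation}\label{eq:rev}
 f^\sharp(w)=\sum_{j=1}^nh_ju_j(-w)^{n-j}\prod_{i<j}(h_i-w).
\end{equation}

Let \(v_0,\dots,v_{n-1}\) be the Gram--Schmidt orthonormalization of
\(b,\dots,A^{n-1}b\), and write \(v_r=q_r(A)b\) with \(\deg q_r=r\). Set
\(\sigma_r=\dist(A^rb,\cK_r)\), \(\sigma=\sigma_{n-1}\) and \(D(x)=\det(I+xA)\).
Let \(H_r=(v_i^\top Av_j)_{0\le i,j<r}\) and \(D_r(x)=\det(I+xH_r)\), so that
\(D_0=1\) and \(D_n=D\). The next lemma uses standard facts about the Arnoldi
process; see \citet{Saad}.

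\begin{lemma}[Krylov polynomials]\label{lem:krylov}
For \(0\le r<n\) one has \(q_r^\sharp(w)=(-w)^{n-1-r}D_r(w)/\sigma_r\). If
\(x\ge0\) and \(x\norm A\le\kappa\le1/2\), then all \(D_r(x)\) are positive and
\begin{equation}\label{eq:krylov}
 q_{n-1}^\sharp(x)\ge\frac{D(x)}{2\sigma},\qquad
 |q_r^\sharp(x)|\le\Bigl(\frac{\kappa}{1-\kappa}\Bigr)^{n-1-r}\frac{2D(x)}{\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\chi_r(z)=\det(zI-H_r)\), and regard \(H_r\) as an operator on \(\cK_r\).
If \(r\ge1\) and \(\deg p\le r\), the orthogonal projection of \(p(A)b\) onto
\(\cK_r\) is \(p(H_r)b\). The Cayley--Hamilton theorem gives
\(\chi_r(A)b\perp\cK_r\). Since \(\chi_r\) is monic, \(\chi_r(A)b=\sigma_rv_r\),
which is also true for \(r=0\). This proves the formula for \(q_r^\sharp\). It also
gives \(\sigma_{r+1}\le\norm{A\chi_r(A)b}\le\norm A\sigma_r\).

Let \(\xi\) be the last coordinate vector of \(\R^{r+1}\) and
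\(y=(I+xH_{r+1})^{-1}\xi\). By Cramer's rule, \(D_r(x)/D_{r+1}(x)=\xi^\top y\).
We have \(\norm y\le1/(1-\kappa)\) and \(\norm{\xi-y}\le\norm y\). Hence
\[
 \frac12\le\frac{D_r(x)}{D_{r+1}(x)}\le\frac1{1-\kappa}.
\]
For \(r=n-1\) this gives \(D/2\le\sigma q_{n-1}^\sharp\le2D\). For \(r<n-1\) it
gives \(|q_r^\sharp(x)|\le\frac{\kappa}{1-\kappa}|q_{r+1}^\sharp(x)|\).
\end{proof}

\subsection{The mass and energy scales}

Put \(R(x)=\tr(I+xA)^{-1}\). For \(0<a<1/\norm A\), define
\begin{equation}\label{eq:scales}
 \cM(a):=\frac1{\log2}\int_0^aR(x)\,dx,\qquad
 \Gamma(a):=\frac{D(a)^2}{\sigma^2a^{2n-1}} .
\end{equation}
The identity \(xD'/D=n-R\) and an integration by parts give
\begin{equation}\label{eq:identities}
 n-\frac{\cM(a)\log2}a+\frac1a\int_0^a\log D(x)\,dx=\log D(a),\qquad
 \frac{a\Gamma'(a)}{\Gamma(a)}=1-2R(a).
\end{equation}
An eigenvalue \(\lambda\) contributes
\(\re(1+x\lambda)^{-1}=(1+x\re\lambda)/|1+x\lambda|^2\) to \(R\). This is at least
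\(1/(1+x|\lambda|)\), and its derivative has modulus at most
\(|\lambda|/|1+x\lambda|^2\). Thus, for \(0\le x<1/\norm A\),
\begin{equation}\label{eq:R}
 R(x)\ge\frac n{1+x\norm A},\qquad
 |R'(x)|\le\frac{\norm A}{1-x\norm A}\,R(x).
\end{equation}
Integrating the first inequality shows that every \(M>0\) with
\(M\norm A\le n/2\) equals \(\cM(a)\) for a unique \(a\), and that
\(a\norm A\le\sqrt2-1\).

Replacing \((A,h,a)\) by \((aA,h/a,1)\) divides \(|h|\) and \(\cM\) by \(a\), and
multiplies \(W^{-1}\) and \(\Gamma\) by \(a\). We may therefore take \(a=1\) when
convenient.

\section{Connections with related design problems}\label{sec:related}

\paragraph{Fast controls.}
An atomless derivator of mass \(M\) has the classical Gramian \(W_{\rm c}(M)\) of
horizon \(M\), by the substitution rule in \citet[Lemma~5.10]{F}.
\citet{Seidman} found the small-time asymptotics of the associated cost. For a
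fixed controllable single-input pair, as \(M\to0\),
\begin{equation}\label{eq:classical}
 \norm{W_{\rm c}(M)^{-1}}\sim\frac{\omega_n^{\rm c}}{\sigma^2M^{2n-1}},\qquad
 \omega_n^{\rm c}:=\frac{(2n-1)!\,(2n-2)!}{((n-1)!)^2};
\end{equation}
see \citet[(2.9)]{TZb} for this form. \citet{TZa,TZb} obtain the next term and
optimize the actuator. In those works the time measure is fixed. Here it is the
design variable, and \eqref{eq:intro} is uniform in the pair and the dimension.

\paragraph{Discrete and sampled time.}
\citet{Ol} bounds the energy of a time-invariant discrete system from below in
terms of the logarithmic capacity of a set containing its eigenvalues. Our step
matrices \(I+h_jA\) vary, and the bound must cover all choices of them.
\citet{BB} optimize the sampling instants of a continuous system. Sampling
restricts the controls, so it cannot improve on continuous time. Atoms change
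the propagator as well, which is why they can.

\paragraph{Extremal derivators.}
\citet{IDK} optimize a fixed number of atoms with prescribed total mass. Their
objective is the terminal distance of an uncontrolled affine equation under a
H\"older constraint.

\paragraph{Newton interpolation.}
The \(\varphi_j\) form a Newton basis with nodes \(-1/h_j\). The conditioning of
such bases was studied for Leja nodes by \citet{Reichel} and for equidistant
nodes by \citet{CKP}. We use Hermite's contour formula for Newton coefficients,
and the principle that an extremal distribution levels a potential
\citep{ST}. In our problem the kernel of that potential is
\(\log\max\{x,t-x\}\).

\section{Estimates for Newton expansions}\label{sec:newton}

For \(x>0\), put \(r_i(x)=|1-h_i/x|\) and
\[
 P(x):=\prod_{i=1}^n\max\{x,h_i-x\}=x^n\prod_{i=1}^n\max\{1,r_i(x)\}.
\]
For \(1\le j\le n+1\), define
\[
 \theta_j(x):=\prod_{i<j}\min\{1,r_i(x)\}\prod_{i\ge j}\frac1{\max\{1,r_i(x)\}}
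 \in[0,1].
\]
Multiplying \eqref{eq:rev} by \(x/P(x)\) yields
\begin{equation}\label{eq:pointwise}
 \frac{x|f^\sharp(x)|}{P(x)}\le\sum_{j=1}^nh_j|u_j|\theta_j(x).
\end{equation}
The lower bound comes from averaging this inequality over \(x\). The trivial
estimate \(\theta_j\le1\) would lose a factor of order \(n\) in the energy, so we
first bound the averages of the \(\theta_j\).

\subsection{An averaged kernel inequality}

The next proof uses the local width of a convex function, a device from the
theory of weighted Laplace transforms \citep{LY}.

\begin{lemma}[Exponentials under a convex envelope]\label{lem:convex}
Let \(\psi:\R\to\R\) be convex. For \(s\) in a finite set of integers, let
\(k_s(t)=\exp(c_s-st-\psi(t))\), and suppose that \(k_s\le1\) on \(\R\). Then,
for every interval \(L\) of length \(|L|\le1\),
\[
 \sum_s\Bigl(\int_Lk_s(t)\,dt\Bigr)^2\le12e|L| .
\]
\end{lemma}

\begin{proof}
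Let \(\Delta_t(y)=\psi(t+y)+\psi(t-y)-2\psi(t)\). This function of \(y\) is even,
convex and nonnegative, and it vanishes at \(0\). Write each square as a double
integral in the variables \(t+y\) and \(t-y\). The sum is then at most
\begin{equation}\label{eq:double}
 2\int_L\Bigl(\sum_sk_s(t)^2\Bigr)\Bigl(\int_{-1}^1e^{-\Delta_t(y)}dy\Bigr)dt .
\end{equation}
Fix \(t\), and let \(y_0\) be the largest \(y\in(0,1]\) with \(\Delta_t(y)\le1\).
If \(y_0<1\), convexity gives \(\Delta_t(y)\ge y/y_0\) for \(y\ge y_0\). Whether
or not \(y_0<1\), the inner integral is at most \(3y_0\).

Put \(s_0=(\psi(t-y_0)-\psi(t+y_0))/(2y_0)\). The two inequalities
\(k_s(t\pm y_0)\le1\) say that
\(\log k_s(t)\le\frac12\Delta_t(y_0)\pm y_0(s-s_0)\). Therefore
\[
 \sum_sk_s(t)^2\le e\sum_{s\in\mathbb Z}e^{-2y_0|s-s_0|}
 \le e\Bigl(1+\frac1{y_0}\Bigr)\le\frac{2e}{y_0}.
\]
Insert both bounds in \eqref{eq:double}.
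\end{proof}

\begin{lemma}[Averaged kernels]\label{lem:kernel}
For all positive masses, in any order, and all \(a>0\),
\[
 \sum_{j=1}^nh_j\Bigl(\int_0^a\theta_j(x)\,dx\Bigr)^2\le150\,a^3 .
\]
\end{lemma}

\begin{proof}
We first integrate over \(x\in[1,2]\). Let \(J=\{j:1\le h_j\le6\}\).

The sequence \(\theta_j(x)^2\) is the product of a nonincreasing and a
nondecreasing sequence in \([0,1]\), so its total variation is at most \(2\).
Since \(\theta_{j+1}=r_j\theta_j\), this means that
\(\sum_j|r_j^2-1|\theta_j^2\le2\). For \(j\notin J\),
\[
 |r_j^2-1|=\frac{h_j}x\Bigl|\frac{h_j}x-2\Bigr|\ge\frac{h_j}2 .
\]
Thus \(\sum_{j\notin J}h_j\theta_j(x)^2\le4\), and the Cauchy--Schwarz inequality
gives \(\sum_{j\notin J}h_j(\int_1^2\theta_j)^2\le4\).

For \(i\in J\), the inequality \(|t|\ge|\tanh t|\) gives
\[
 |\log r_i|\ge\frac{|r_i^2-1|}{r_i^2+1}
 =\frac{|h_i-2x|}{h_i-2x+2x^2/h_i}\ge\frac{|h_i-2x|}5 .
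\]
Indeed, \(h_i-2x+2x^2/h_i\) is convex in each variable and is at most \(5\) at the
corners of \([1,6]\times[1,2]\). Moreover, \(\log r_i\) has the sign of
\(h_i-2x\). Put \(t=2x/5\) and \(\eta_i=h_i/5\). Discarding the factors with
\(i\notin J\), we get for \(j\in J\)
\[
 \theta_j(x)\le\exp\Bigl(-\sum_{i\in J,\,i<j}(t-\eta_i)^+
 -\sum_{i\in J,\,i\ge j}(\eta_i-t)^+\Bigr).
\]
The right-hand side is at most \(1\) for every real \(t\). It equals \(k_s(t)\)
with
\[
 \psi(t)=\sum_{i\in J}(\eta_i-t)^+,\qquad s=\#\{i\in J:i<j\},\qquad
 c_s=\sum_{i\in J,\,i<j}\eta_i ,
\]
and distinct \(j\in J\) give distinct \(s\). Lemma~\ref{lem:convex} with
\(L=[2/5,4/5]\) yields
\[
 \sum_{j\in J}h_j\Bigl(\int_1^2\theta_j\Bigr)^2
 \le6\cdot\frac{25}4\cdot12e\cdot\frac25=180e .
\]

Since \(4+180e<500\), scaling gives
\(\sum_jh_j(\int_X^{2X}\theta_j)^2\le500X^3\) for every \(X>0\). Sum over
\(X=2^{-l}a\), \(l\ge1\), by Minkowski's inequality, and use
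\(500(2\sqrt2-1)^{-2}<150\).
\end{proof}

\subsection{A lower bound for arbitrary masses}

Write \(\log^+s=\log\max\{1,s\}\). For \(t\ge0\) and \(a>0\),
\begin{equation}\label{eq:log2}
 \int_0^a\log^+\frac{t-x}x\,dx\le\int_0^{t/2}\log\frac{t-x}x\,dx=t\log2,
\end{equation}
with equality exactly when \(t\le2a\). The right-hand side is linear in \(t\).
Consequently the mean of \(\log P\) can be bounded by the total mass alone.

\begin{proposition}[Energy and total mass]\label{prop:lower}
For every nonzero real polynomial \(f\) of degree less than \(n\), all positive
masses and all \(a>0\),
\[
 E_h(f)\ge\frac1{150\,a^{2n-1}}
 \exp\Bigl(2n-2-\frac{2|h|\log2}a+\frac2a\int_0^a\log|f^\sharp(x)|\,dx\Bigr).
\]
\end{proposition}

\begin{proof}
Average \eqref{eq:pointwise} over \((0,a)\). The Cauchy--Schwarz inequality and
Lemma~\ref{lem:kernel} give
\[
 \frac1a\int_0^a\frac{x|f^\sharp(x)|}{P(x)}\,dx\le\sqrt{150\,a\,E_h(f)} .
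\]
By \eqref{eq:log2},
\[
 \frac1a\int_0^a\log\frac{P(x)}x\,dx\le(n-1)(\log a-1)+\frac{|h|\log2}a .
\]
Apply Jensen's inequality to the first integral and square the result.
\end{proof}

\subsection{Coefficients for ordered masses}

\begin{lemma}[Integration on a vertical line]\label{lem:contour}
Suppose that \(h_1\ge\dots\ge h_n>0\) and \(f=\sum_lh_lu_l\varphi_l\). Fix \(j\),
and put \(x=h_j/2\) and \(\ell_i=\max\{x,h_i-x\}\). Then
\[
 |u_j|\le\frac1{2\pi}\int_\R
 \frac{|f^\sharp(x+\ii y)|}{|x+\ii y|\prod_{i=1}^n(\ell_i^2+y^2)^{1/2}}\,dy .
\]
\end{lemma}

\begin{proof}
Divide \eqref{eq:rev} by \((-w)^{n-j+1}\prod_{i\le j}(h_i-w)\) and integrate in
\(y\) along \(w=x+\ii y\). Every term is \(O(|w|^{-2})\). A term with \(l<j\) has
poles only at \(h_l,\dots,h_j\), to the right of the line. A term with \(l>j\) has
its only pole at \(0\), to the left. These terms integrate to zero. The term
\(l=j\) is \(-h_ju_j/(x^2+y^2)\), with integral \(-2\pi u_j\). Finally,
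\(\ell_i^2+y^2\) equals \(|h_i-w|^2\) for \(i\le j\) and \(|w|^2\) for \(i>j\).
\end{proof}

\section{Optimal allocation}\label{sec:opt}

\subsection{Construction of the masses}

Except at the points \(h_i/2\),
\begin{equation}\label{eq:F}
 x\frac{d}{dx}\log\frac{D(x)}{P(x)}=F(x)-R(x),\qquad
 F(x):=\sum_{i:\,h_i>2x}\frac{h_i}{h_i-x}.
\end{equation}
For \(f=q_{n-1}\), Jensen's inequality in Proposition~\ref{prop:lower} loses
little if \(D/P\) varies slowly. We therefore choose masses that keep \(F\) close
to \(R\).

Take \(a=1\) and assume that \(\kappa:=\norm A<1/2\). Start with \(x_0=1\) and
\(F_0=0\). For \(j=1,\dots,n\), set
\begin{equation}\label{eq:greedy}
\begin{gathered}
 x_j:=\max\{x\in[0,x_{j-1}]:F_{j-1}(x)\le R(x)+1\},\\
 h_j:=2x_j,\qquad F_j(x):=\sum_{i=1}^j\frac{h_i}{h_i-x}.
\end{gathered}
\end{equation}
Each \(x_j\) is positive, because \(F_{j-1}(0)=j-1<R(0)+1\). Hence
\(2=h_1\ge\dots\ge h_n>0\).

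\begin{lemma}[Levelling]\label{lem:level}
The masses \eqref{eq:greedy} satisfy \(|h|\le\cM(1)+3/\log2\) and
\begin{equation}\label{eq:level}
 \frac{D(x)}{xP(x)}\le D(1),\qquad x_n\le x\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Put \(x_{n+1}=0\). Then \(F=F_j\) on \((x_{j+1},x_j)\). By maximality in
\eqref{eq:greedy}, \(F>R+1\) almost everywhere on \((x_n,1)\). By \eqref{eq:F},
\(D(x)/(xP(x))\) is nondecreasing on \([x_n,1]\). Since \(P(1)=1\), this proves
\eqref{eq:level}.

Next, \(F_j(x_j)=F_{j-1}(x_j)+2\le R(x_j)+3\). On \([0,x_j]\) we have
\(F_j'\ge F_j/(2-x)\), since all \(h_i\le2\), and \(R'\le R/(2-x)\) by
\eqref{eq:R}. So \((2-x)F_j\) is nondecreasing and \((2-x)(R+3)\) is
nonincreasing. It follows that \(F_j\le R+3\) on \([0,x_j]\). Hence
\[
 |h|\log2=\int_0^1F(x)\,dx\le\cM(1)\log2+3. \qedhere
\]
\end{proof}

\begin{proposition}[Energy of the constructed masses]\label{prop:upper}
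The masses \eqref{eq:greedy} satisfy
\(\tr W(h)^{-1}\le8\pi(1-2\kappa)^{-2}\,\Gamma(1)\).
\end{proposition}

\begin{proof}
By \eqref{eq:energy}, \(\tr W(h)^{-1}=\sum_rE_h(q_r)\). Fix \(r\) and write
\(q_r=\sum_jh_ju_j\varphi_j\). Then \(u_j=0\) for \(j>r+1\). For \(j\le r+1\) we
apply Lemma~\ref{lem:contour}, with \(x=x_j\), \(w=x+\ii y\) and \(s=y/(2-x)\).

Let \(\lambda_1,\dots,\lambda_r\) be the eigenvalues of \(H_r\), and put
\(\beta_l=\lambda_l/(1+x\lambda_l)\). Then
\((2-x)|\beta_l|\le(2-x)\kappa/(1-\kappa x)\le2\kappa\). As \(D_r\) has real
coefficients,
\[
 \frac{|D_r(w)|^2}{D_r(x)^2}=\prod_{l=1}^r(1+\ii y\beta_l)(1-\ii y\beta_l)
 \le(1+4\kappa^2s^2)^r .
\]
The denominator factors with \(i>r+1\) equal \(|w|\), and they cancel the factor
\(|w|^{n-1-r}\) of \(|q_r^\sharp(w)|\). For the other factors, the inequalities
\(x\le\ell_i\le2-x\) give \(\ell_i^2+y^2\ge\ell_i^2(1+s^2)\) and
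\(|w|^2\ge x^2(1+s^2)\). Since \(dy\le2\,ds\),
\[
 |u_j|\le\frac{|q_r^\sharp(x)|}{xP(x)}\,I_r,\qquad
 I_r:=\frac1\pi\int_\R\Bigl(\frac{1+4\kappa^2s^2}{1+s^2}\Bigr)^{r/2}\frac{ds}{1+s^2}.
\]
Put \(\varepsilon=1-4\kappa^2\) and \(s=\tan\phi\). For \(r\ge1\),
\[
 I_r=\frac1\pi\int_{-\pi/2}^{\pi/2}(1-\varepsilon\sin^2\phi)^{r/2}d\phi
 \le\frac1\pi\int_\R e^{-2\varepsilon r\phi^2/\pi^2}d\phi
 =\sqrt{\frac\pi{2\varepsilon r}} .
\]
Since \(I_0=1\), we have \(I_r^2\le\pi/(\varepsilon(r+1))\) for all \(r\ge0\).

Let \(\gamma=\kappa/(1-\kappa)\). By \eqref{eq:krylov} and \eqref{eq:level},
\(|u_j|\le2\gamma^{n-1-r}I_rD(1)/\sigma\). At most \(r+1\) coefficients are
nonzero, and \(h_j\le2\). Therefore
\[
 E_h(q_r)\le\frac{8\pi}\varepsilon\,\gamma^{2(n-1-r)}\,\Gamma(1).
\]
Sum over \(r\), using \(\varepsilon\ge1-2\kappa\) and \(1-\gamma^2\ge1-2\kappa\).
\end{proof}

\subsection{The two-sided energy bound}

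\begin{theorem}[Optimal energy with \(n\) atoms]\label{thm:main}
Let \((A,b)\) be a controllable single-input pair of dimension \(n\). Let \(a>0\)
satisfy \(a\norm A<1/2\), and put \(M=\cM(a)\), with \(\cM\) and \(\Gamma\) as in
\eqref{eq:scales}.
\begin{enumerate}
\item[\rm(i)] Every \(h\in(0,\infty)^n\) with \(|h|\le M\) satisfies
\[
 \norm{W(h)^{-1}}\ge v_{n-1}^\top W(h)^{-1}v_{n-1}\ge\frac{\Gamma(a)}{5000}.
\]
\item[\rm(ii)] Some \(h\in(0,\infty)^n\) with \(|h|=M\) satisfies
\[
 \norm{W(h)^{-1}}\le\tr W(h)^{-1}\le\frac{11000\,\Gamma(a)}{(1-2a\norm A)^2}.
\]
\end{enumerate}
In particular, \eqref{eq:intro} holds for every \(M>0\) with \(M\norm A\le n/2\).
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lower} to \(f=q_{n-1}\). By \eqref{eq:krylov} and the
first identity in \eqref{eq:identities},
\(E_h(q_{n-1})\ge\Gamma(a)/(600e^2)\). This proves (i).

For (ii), choose \(a'\in(0,a)\) with \(\int_{a'}^aR=3a'\), by the intermediate
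value theorem. Lemma~\ref{lem:level} and Proposition~\ref{prop:upper}, rescaled to
\(a'\), give masses with
\[
 |h|\le\cM(a')+\frac{3a'}{\log2}=M,\qquad
 \tr W(h)^{-1}\le\frac{8\pi\,\Gamma(a')}{(1-2a\norm A)^2}.
\]
By the second identity in \eqref{eq:identities},
\[
 \log\frac{\Gamma(a')}{\Gamma(a)}=\int_{a'}^a\frac{2R(x)-1}x\,dx
 \le\frac2{a'}\int_{a'}^aR(x)\,dx=6,
\]
and \(8\pi e^6<11000\). Finally, add the unused mass to \(h_n\). No \(\varphi_j\)
depends on \(h_n\), so by \eqref{eq:W} this adds a positive semidefinite matrix to
\(W(h)\).

If \(M\norm A\le n/2\), then \(a\norm A\le\sqrt2-1\), so the constant in (ii) is
bounded by an absolute one.
\end{proof}

The masses in (ii) depend only on \(M\) and the eigenvalues of \(A\). One
allocation thus serves every \(b\) for which the pair is controllable.

From now on, \(\mathbf e_1,\dots,\mathbf e_n\) is the standard basis and \(S\) is
the shift, with \(S\mathbf e_r=\mathbf e_{r+1}\) and \(S\mathbf e_n=0\).

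\begin{counterexample}[The number \(1/2\) cannot be increased]
Fix \(a\in(1/2,1)\) and \(\varepsilon>0\) with \(a(1+\varepsilon)<1\). Take
\(A=-I+\varepsilon S\) and \(b=\mathbf e_1\). Then \(D(a)=(1-a)^n\),
\(\cM(a)=-n\log_2(1-a)\) and \(q_{n-1}(z)=(1+z)^{n-1}/\sigma\). Evaluating the
expansion of \(q_{n-1}\) at \(z=0\) gives \(\sum_jh_ju_j=1/\sigma\), so
\(E_h(q_{n-1})\ge1/(\sigma^2|h|)\). Hence
\[
 \frac{\cE(\cM(a))}{\Gamma(a)}\ge\frac1{a\cM(a)}\Bigl(\frac a{1-a}\Bigr)^{2n}.
\]
This grows exponentially with \(n\), while \(a\norm A\le a(1+\varepsilon)\) can be
arbitrarily close to \(1/2\).
\end{counterexample}

\subsection{Distribution of nearly optimal masses}

\begin{theorem}[Limiting distribution]\label{thm:shape}
For each \(n\), let \((A_n,b_n)\) be a controllable single-input pair of dimension
\(n\), and let \(a_n>0\). Assume that \(\sup_na_n\norm{A_n}<1/2\) and that the
spectral radius of \(a_nA_n\) tends to zero. Put \(M_n=\cM(a_n)\), and let
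\(h^{(n)}\in(0,\infty)^n\) satisfy
\[
 |h^{(n)}|=M_n,\qquad\norm{W(h^{(n)})^{-1}}\le e^{o(n)}\cE(M_n).
\]
Then \(a_n\sim M_n\log2/n\), and the empirical distribution of the numbers
\(h_j^{(n)}/a_n\) converges weakly to the probability measure \(\rho\) on
\([0,2]\) with moments
\begin{equation}\label{eq:moments}
 \int t^p\,d\rho(t)=\Bigl(p\sum_{r\ge p}\frac{2^{-r}}r\Bigr)^{-1},\qquad p=1,2,\dots
\end{equation}
Moreover, \(\rho(\{2\})=1/2\).
\end{theorem}

By \eqref{eq:R}, the assumptions on \(a_n\) hold for large \(n\) if
\(M_n\norm{A_n}=o(n)\).

\begin{proof}
Normalize \(a_n=1\). Uniformly on \([0,1]\) we have \(\log D=o(n)\) and
\(R=n+o(n)\). In particular \(M_n/n\to1/\log2\). The empirical distributions are
therefore tight. Let \(\rho\) be any subsequential limit; its mean is at most
\(1/\log2\).

Fix \(x\in(0,1]\). Apply \eqref{eq:pointwise} to \(q_{n-1}\), with
\(\theta_j\le1\). By \eqref{eq:krylov} and Theorem~\ref{thm:main}(ii),
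\[
 \frac{xD(x)}{2\sigma P(x)}\le\sqrt{M_n\norm{W(h^{(n)})^{-1}}}
 \le e^{o(n)}\frac{D(1)}\sigma .
\]
Thus \(\liminf n^{-1}\log P(x)\ge0\). The function
\(t\mapsto\log\max\{x,t-x\}\) is continuous on \([0,\infty)\) and is \(o(t)\) at
infinity. Since the means are bounded, we may pass to the limit and obtain
\[
 \Psi(x):=\int\log\max\{x,t-x\}\,d\rho(t)\ge0 .
\]
On the other hand, \eqref{eq:log2} gives
\(\int_0^1\Psi\le-1+\log2\int t\,d\rho\le0\). So equality holds throughout. Hence
\(\rho\) is supported in \([0,2]\), and the continuous function \(\Psi\) vanishes
on \((0,1]\).

Differentiating \(\Psi\) at points \(x\in(0,1)\) with \(\rho(\{2x\})=0\) gives
\[
 \int_{t>2x}\frac t{t-x}\,d\rho(t)=1 .
\]
Multiply by \(x^{p-1}\), integrate over \((0,1)\), and substitute \(x=ts\). The
result is
\[
 \int t^p\,d\rho(t)\int_0^{1/2}\frac{s^{p-1}}{1-s}\,ds=\frac1p,
\]
which is \eqref{eq:moments}. A compactly supported measure is determined by its
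moments, so the whole sequence converges. Finally,
\[
 \rho(\{2\})=\lim_{p\to\infty}2^{-p}\int t^p\,d\rho
 =\lim_{p\to\infty}\Bigl(\sum_{l\ge0}\frac{p\,2^{-l}}{p+l}\Bigr)^{-1}=\frac12 .
 \qedhere
\]
\end{proof}

\subsection{Several inputs and small total mass}\label{sec:multi}

Define the numbers
\[
 \omega_n:=\inf\{E_h(z^{n-1}):h\in(0,\infty)^n,\ |h|=1\}.
\]
The definition of \(E_h\) gives the scaling rule
\begin{equation}\label{eq:scaling}
 E_{Mh}(f)=M^{-1}E_h\bigl(f(\cdot/M)\bigr).
\end{equation}

\begin{theorem}[Fast controls with the minimal number of atoms]\label{thm:multi}
One has \(\omega_n\asymp(n/\log2)^{2n-1}\). Moreover, let \((A,B)\) be a fixed
controllable pair with any number of inputs and index \(\nu\), and put
\[
 \sigma:=\min\{\norm{B^\top(A^\top)^{\nu-1}\xi}:\xi\perp\cK_{\nu-1},\ \norm\xi=1\}>0 .
\]
Then the optimal worst-case energy with \(\nu\) atoms satisfies
\[
 \lim_{M\to0}M^{2\nu-1}\cE(M)=\omega_\nu/\sigma^2 .
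\]
\end{theorem}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} to
\((\varepsilon S,\mathbf e_1)\) with \(\varepsilon=1/2\) and \(a=(\log2)/n\). Here
\(D=1\), \(\cM(a)=1\), \(q_{n-1}=\varepsilon^{1-n}z^{n-1}\) and
\(\Gamma(a)=\varepsilon^{2-2n}a^{1-2n}\). Both parts of that theorem bound
\(E_h(q_{n-1})\), and the claim follows.

For the upper limit, fix \(h\) with \(|h|=1\). The matrix \(A^{\nu-1}B\), followed
by orthogonal projection, maps onto \(\cK_{\nu-1}^\perp\) with least nonzero
singular value \(\sigma\). Hence each unit vector can be written as
\(d=\sum_{r<\nu}A^rBy_r\), with \(\norm{y_{\nu-1}}\le1/\sigma\) and all \(y_r\)
bounded independently of \(d\). Expand each component of \(\sum_ry_rz^r\) in the
Newton basis of the masses \(Mh\). This gives a control reaching \(d\). By
\eqref{eq:scaling}, its energy times \(M^{2\nu-1}\) tends to
\(\norm{y_{\nu-1}}^2E_h(z^{\nu-1})\), uniformly in \(d\). Taking the infimum over
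\(h\) shows that the upper limit is at most \(\omega_\nu/\sigma^2\).

For the lower limit, let \(\widehat\varphi_j\in\R^\nu\) be the coefficient vector
of \(\varphi_j\), indexed from \(0\), and put
\(G(h)=\sum_jh_j\widehat\varphi_j\widehat\varphi_j^\top\). This is the Gramian of
\((S,\mathbf e_1)\) in dimension \(\nu\), and it is continuous on the closed simplex
\(\{h\ge0,\ |h|=1\}\). For every \(\bar h\) in that simplex there is
\(c\in\R^\nu\) with
\begin{equation}\label{eq:c}
 c_{\nu-1}=1,\qquad c^\top G(\bar h)c\le1/\omega_\nu .
\end{equation}
Indeed, if all masses are positive, the minimum over such \(c\) is
\(1/(G^{-1})_{\nu-1,\nu-1}=1/E_{\bar h}(z^{\nu-1})\). Otherwise the last diagonal
entry of \(G\), which is \(\bar h_\nu\prod_{i<\nu}\bar h_i^2\), vanishes.

Take any \(M_k\to0\) and any positive \(h^{(k)}\) with \(|h^{(k)}|=1\). Passing to
a subsequence, assume that \(h^{(k)}\to\bar h\), and choose \(c\) as in
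\eqref{eq:c}. Let \(\xi\) attain the minimum defining \(\sigma\), and put
\[
 \zeta=B^\top(A^\top)^{\nu-1}\xi,\qquad
 \xi_k=\sum_{l<\nu}c_{\nu-1-l}(M_kA^\top)^l\xi .
\]
Then \(\xi_k\to\xi\). Since \(\xi\perp\cK_{\nu-1}\), we have
\(B^\top(M_kA^\top)^r\xi_k=M_k^{\nu-1}(c_r\zeta+O(M_k))\) for \(r<\nu\). By
\eqref{eq:W},
\[
 M_k^{1-2\nu}\,\xi_k^\top W(M_kh^{(k)})\xi_k
 \longrightarrow\sigma^2c^\top G(\bar h)c\le\sigma^2/\omega_\nu .
\]
This bounds the least eigenvalue from above and proves the lower limit.
\end{proof}

\subsection{A chain of integrators}

Take \((A,b)=(S,\mathbf e_1)\). The transfer from \(0\) to \(\mathbf e_n\) moves the
last coordinate by one unit, from rest to rest. By \eqref{eq:energy} and
\eqref{eq:scaling}, its optimal energy with \(n\) atoms is exactly
\[
 \omega_nM^{1-2n}\asymp\Bigl(\frac n{M\log2}\Bigr)^{2n-1}\qquad\text{for every }M>0 .
\]
In continuous time the energy is also homogeneous in \(M\), and it equals
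\(\omega_n^{\rm c}M^{1-2n}\). Stirling's formula gives
\(\omega_n^{\rm c}\asymp(4n/e)^{2n-1}\). For equal masses \(\delta=M/n\), expanding
\(z^{n-1}=\delta^{1-n}((1+\delta z)-1)^{n-1}\) gives the energy
\(\binom{2n-2}{n-1}(n/M)^{2n-1}\).

For example, let \(n=3\) and \(M=1\). Equal masses need energy \(1458\), and
continuous time needs \(720\). With \(h=(1/2,2/5,1/10)\), the control is
\(u=(8,-45/2,50)\) and the energy is \(484.5\).

If \(M=\tau n\) with \(1/\log2<\tau<4/e\), the optimal \(n\)-atom energy decays
exponentially in \(n\), while the continuous-time energy grows exponentially. For
a general controllable single-input pair, \eqref{eq:classical} and
Theorem~\ref{thm:multi} give
\[
 \lim_{M\to0}\frac{\cE(M)}{\norm{W_{\rm c}(M)^{-1}}}
 =\frac{\omega_n}{\omega_n^{\rm c}}\asymp\Bigl(\frac e{4\log2}\Bigr)^{2n}.
\]

We finish by removing the restriction on the derivator. Let \(\omega_n^*\) be the
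infimum of the rest-to-rest energy over all derivators of total mass \(1\).

\begin{proposition}[Arbitrary derivators]\label{prop:all}
For \(n\ge2\) one has \(\omega_n^*\ge(n-1)^{2n-2}\). Moreover,
\[
 1\le\liminf_{n\to\infty}\frac{(\omega_n^*)^{1/(2n-1)}}n\le\frac e2<\frac1{\log2}.
\]
\end{proposition}

\begin{proof}
Let \(\mu_g^{\rm c}\) be the non-atomic part of \(\mu_g\), and let
\(\Delta g(\tau)\) be the mass at \(\tau\). By \citet[Proposition~4.9]{F}, the
terminal state is \(f(S)\mathbf e_1\), where \(f\) is the entire function
\[
 f(z)=\int_{[t_0,t_1)}e^{z\mu_g^{\rm c}([s,t_1))}
 \prod_{s<\tau<t_1}(1+z\Delta g(\tau))\,u(s)\,d\mu_g(s).
\]
The transfer requires \(f(z)=z^{n-1}+O(z^n)\). If \(u\) has energy \(E\), then
\begin{equation}\label{eq:entire}
 \log|f(z)|\le\tfrac12\log E+\mu_g^{\rm c}([t_0,t_1))(\re z)^+
 +\sum_{\tau}\log^+|1+z\Delta g(\tau)| .
\end{equation}
Let \(m(t)\) be the mean of \(\log^+|1+z|\) on \(|z|=t\). Average
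\(\log|1+te^{\ii\alpha}+e^{\ii\phi}|\) in both orders, using Jensen's formula. This
gives
\[
 m(t)=\frac1{2\pi}\int_0^{2\pi}\log\max\{t,|1+e^{\ii\phi}|\}\,d\phi .
\]
For \(t\ge2\), it follows that \(m(t)=\log t\le t/e\). On \((0,2)\), the derivative
\(m'(t)=\frac2{\pi t}\arcsin\frac t2\) increases and \(m(0)=0\), so
\(m(t)\le t\,m(2)/2\le t/e\) there too. The mean of \((\re z)^+\) on \(|z|=t\) is
\(t/\pi\le t/e\). Averaging \eqref{eq:entire} over that circle and applying
Jensen's formula to \(f\), we get \((n-1)\log t\le\frac12\log E+t/e\). The choice
\(t=e(n-1)\) proves the lower bounds.

For the upper bound, take \(N\) atoms with \(h_j=(2N-2j+1)/N^2\), so that
\(|h|=1\). Form the \(N\times N\) matrix \(G(h)\) as in the previous proof. Its
leading \(n\times n\) block \(G_n\) is the Gramian of the chain of length \(n\),
whose rest-to-rest energy is \(\det G_{n-1}/\det G_n\), with \(\det G_0=1\). By
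triangularity of the Newton basis, \(\det G_N=\prod_jh_j^{2N-2j+1}\). Multiplying
over \(n\le N\) therefore yields
\[
 \sum_{n=1}^N\frac{2n-1}{N^2}\log\frac{(\omega_n^*)^{1/(2n-1)}}n
 \le\sum_{n=1}^N\frac{2n-1}{N^2}\log\frac{N^2}{n(2n-1)} .
\]
The right-hand side tends to \(-\int_0^12s\log(2s^2)\,ds=\log(e/2)\). The weights
on the left sum to \(1\), and each tends to zero. The upper bound follows.
\end{proof}

\section{Conclusions}

For a controllable single-input pair with \(n\) atoms of mean mass at most
\(1/(2\norm A)\), formula \eqref{eq:intro} gives the best possible coercivity of
the Gramian up to absolute constants. The identity \eqref{eq:log2} limits every
allocation through its total mass, and the recursion \eqref{eq:greedy} reaches
that limit. For small total mass, or for the rest-to-rest transfer of an
integrator chain, the resulting derivator is exponentially cheaper than both
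equal masses and continuous time.

Three problems remain open: the optimal energy when \(a\norm A\ge1/2\), a
multi-input formula for a fixed positive total mass, and the exact constant in
Proposition~\ref{prop:all}.

\end{document}
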